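# Memory Matters: The Limits of In-Context Learning in Recurrent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent world model adapts to a new environment by compressing its context into a fixed-size state. When hidden states can be estimated perfectly, the error of in-context learning decays as $T^{-1/2}$ in the context length $T$, and a few counters suffice. We determine what happens without that assumption. (1) There are partially observable environments of *constant size* in which every world model with $B\le T^{1-\varepsilon}$ bits of state has prediction error at least $T^{-\varepsilon}B^{-1/2}$. (2) A window of recent frames attains $B^{-1/2}$ up to a logarithm, so the exponent is optimal throughout this range. (3) On a set $\mathcal E$ of environments, the worst-case memory needed for the rate $T^{-1/2}$ is $\min\{|\mathcal E|,T\}$, up to an arbitrarily small change in the exponent. The lower bounds are unconditional and hold for any architecture, training procedure and amount of computation.

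## 1 Introduction

An agent in unfamiliar surroundings must infer both where it is and how the surroundings behave. Wang et al. (2025) studied how a world model does this through in-context learning (ICL). They distinguished *environment recognition* (ER), which identifies one of the training environments, from *environment learning* (EL), which estimates the dynamics from the context. They derived error bounds decaying as $T^{-1/2}$ and concluded that long contexts are essential. To afford such contexts, they built a linear-attention model whose state does not grow with $T$.

That conclusion has two parts: long contexts help, and a small state can capture the benefit. Their analysis assumes ideal state estimation, under which counts summarize the context. In a partially observable environment, however, state estimation requires the dynamics that are still being learned. Can a small recurrent state do both jobs?

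We show that in general it cannot. There are environments with a fixed number of states, actions and unknown parameters in which **no use of $B$ bits is substantially better than storing about $B$ recent frames**. A model with polylogarithmic memory has error at least $T^{-\varepsilon}$ in them, while a model that keeps its context has error $O(\sqrt{\log T/T})$. We also show that reaching the latter rate can require enough memory either to track every candidate environment or to store nearly the whole context.

## 2 Related Work

### 2.1 World Models and Recurrent Memory

Known dynamics are cheap to track. Feng and Meng (2026) quantify the memory needed for a given hidden Markov source, and Zhao et al. (2026) analyze state decoding by linear recurrences. Sharan et al. (2018) show that short windows suffice for prediction when the law is known. For unknown hidden Markov models, Han et al. (2024) obtain optimal prediction rates with access to the whole context. Our upper bounds use the same classical coding argument.

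Copying and recall tasks separate attention from recurrence (Jelassi et al., 2024; Arora et al., 2024). In those tasks, even a predictor that knows the data distribution needs a large memory. In our environments that predictor needs only $O(\log T)$ bits, so the whole cost comes from learning.

### 2.2 Learning with Bounded Memory

The closest results concern parity learning (Raz, 2016). For $n$-bit parities observed with bias $\gamma$, Garg et al. (2021) proved that $\Omega(n^2/\gamma)$ bits or exponentially many samples are needed. Two recent papers prove the optimal bound $\Omega(n^2/\gamma^2)$ (arXiv:2612.49123; arXiv:2612.50783).

Parities embed in hidden Markov models (Mossel and Roch, 2005), so these results give strong memory bounds when the number of states grows like $\log T$. They give no growing obstruction for environments of fixed size. There are then only finitely many parities, and $O(\log T)$ bits track them all. To our knowledge, no polynomial memory bound was known at fixed size.

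Fixed size poses a specific difficulty. The secret must be stored in the digits of a few transition probabilities, and an automaton with constantly many states cannot read those digits: from $T$ tosses it resolves a coin's bias only to $1/\operatorname{polylog}T$ (Brody and Verbin, 2010). We overcome this through interaction with the policy.

Our construction borrows several ideas: the square-root law of covert communication (Bash et al., 2013), masking against side channels (Chari et al., 1999; Ishai et al., 2003), and higher-order dithering (Gray and Stockham, 1993). The analysis combines the decomposition of Forbes and Kelley (2018) with hypercontractivity, used as in Gavinsky et al. (2007).

## 3 Methodologies

An environment is a finite partially observable Markov decision process (POMDP) $e=\langle O,S,A,T_e,Z_e\rangle$ with an initial distribution. At step $t$, a policy chooses $a_t$ from the context $C_{t-1}=(a_1,o_1,\dots,a_{t-1},o_{t-1})$ and its own randomness. The policy sees neither $e$ nor the hidden state. Let $p_{e,t}$ be the law of $o_t$ given $C_{t-1}$ and $a_t$.

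A **$B$-bit world model** has a state $\phi_t\in\{0,1\}^B$ and computes
$$\hat p_t=F_t(\phi_{t-1},a_t),\qquad \phi_t=G_t(\phi_{t-1},a_t,o_t).$$
The maps are arbitrary and may be randomized. They may depend on $T$, the policy and the environment set $\mathcal E$, so parametric memory is unlimited. The definition covers finite-precision LSTMs, state-space models, linear attention and compressed key-value caches. We measure the average total-variation error
$$\operatorname{Err}_T(e)=\frac1T\sum_{t=1}^T\mathbb E\,\operatorname{TV}(\hat p_t,p_{e,t}).$$

### 3.1 ER and EL with Bounded Memory

ER can be implemented by filtering in every environment of $\mathcal E$. EL can be implemented by storing a window of the context and learning from it. Standard arguments give the following bounds.

**Proposition 1.** *There is a constant $C$, depending only on $|S|,|A|,|O|$, for which the following hold under every policy.*

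*(a) (EL) For $1\le B\le T$, one $B$-bit model has $\operatorname{Err}_T(e)\le C\sqrt{\log(2B)/B}$ for every $e$.*

*(b) (ER) A model with $C|\mathcal E|\log(2T|\mathcal E|)$ bits has $\operatorname{Err}_T(e)\le C\sqrt{\log(2|\mathcal E|)/T}$ for every $e\in\mathcal E$.*

### 3.2 Theoretical Analyses of Recurrent Memory

Our main result shows that the exponent in (a) cannot be improved.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are finite sets $S$ and $A$ with the following property. For all sufficiently large $T$ and all $1\le B\le T^{1-\varepsilon}$, there are a set $\mathcal E$ of $T^{O(1)}$ POMDPs on $S$, $A$ and $O=\{0,1\}$, and a policy, such that every $B$-bit world model satisfies*
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\operatorname{Err}_T(e)\ \ge\ T^{-\varepsilon}B^{-1/2}.$$

The second result shows that the dependence on diversity in (b) is also necessary.

**Theorem 2.** *Let $0<\alpha'<\min\{\alpha,1\}$. There are finite $S,A$ and $\tau>0$ with the following property. For all sufficiently large $T$, there are a set of at most $T^\alpha$ POMDPs on $S,A,\{0,1\}$, and a policy, for which every model with at most $T^{\alpha'}$ bits has average error at least $T^{-1/2+\tau}$.*

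Section 4 gives the construction, and the appendices contain the proofs. The results have three consequences.

(1) **State estimation and learning are cheap separately and expensive together.** If the environment is known, Proposition 1(b) uses $O(\log T)$ bits. If the states are shown to the model, counts use $O(\log T)$ bits and give error $O(\sqrt{\log T/T})$ (Krichevsky and Trofimov, 1981). If both are unknown, the same error can require $T^{1-\varepsilon}$ bits.

(2) **Memory determines the usable context.** With $B=T^b$ and $0<b<1$, the best error exponent valid for all finite sizes is exactly $b/2$. This holds although the test environment belongs to $\mathcal E$, so that the best-matching error of Wang et al. is zero.

(3) **No third mechanism saves memory in general.** ER pays for diversity, and EL pays for context. By Theorem 2, reaching the rate $T^{-1/2}$ can cost essentially the smaller of the two.

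## 4 Hard Environments

The policy presents a long random table. The environment secretly selects one entry, using its own parameters as a key, and then emits bits slightly biased toward that entry. A predictor that knows the key needs to remember only one entry.

To make the selection, the environment must read its key without revealing it. *Sessions* let the policy do the counting while almost all emissions are decoys. *Masks* prevent a bounded-memory observer from accumulating the remaining leakage.

### 4.1 Register Environments

The hidden state consists of a constant number of bit registers, initially zero. An action either applies a map to the registers, or loads a fresh coin of bias $1/2$ or $\theta_j$, $1\le j\le d$, into a fixed register. The observation is one designated register. It is zero except at scheduled *emissions*. Only $\theta$ varies between environments.

Let $k=2^\kappa$. The *key* consists of $d\kappa$ uniform bits $\beta_{jl}$, and
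$$\theta_j=\tfrac12\sum_{l=0}^{\kappa-1}\beta_{jl}8^{-l},\qquad\text{so that}\qquad 8^l\theta_j \bmod 1\ \in\ \tfrac12\beta_{jl}+[0,\tfrac1{14}].\tag{1}$$
The set $\mathcal E$ has one environment for each key.

The policy can create a hidden coin of any bias $0.p_1p_2\ldots$ that it knows. It clears a register and, for $i=k,\dots,1$, overwrites it with $p_i$ with probability $1/2$. This takes $O(k)$ steps and has error at most $2^{-k}$. It can also branch on hidden registers, by preparing each alternative and applying a map that selects one.

**Parameters.** For Theorem 1, choose the following in order.

- $k$ is the largest power of $4$ with $k^{80}\le T^\varepsilon$. Put $c=\lceil81/\varepsilon\rceil$, so $T\le k^c$.
- $r=2c$ and $u=2r$.
- $K$ is the largest power of $256$ with $K^{uc}\le k$, and $P$ is a prime in $[T^3,2T^3]$.
- $g$ is a sufficiently large constant, and $d=8g$.
- $D$ is the least integer with $k^D\ge Bk^{16}$, and $h=\lfloor\log_kT\rfloor-59$.

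Since $k^{D+60}\le Bk^{77}\le T$, we have $D<h\le c$. Throughout, $T$ is large and implied constants depend only on $\varepsilon$. A quantity is *negligible* if it is $e^{-\Omega(k)}$.

### 4.2 Covert Sessions

A session has a parameter $N\in[k^{30},T]$ and a hidden flag, *on* or *off*. When on, it has access to hidden coins of bias $1/2+s/k$ for some $s\in[0,1)$. It consists of $k^4$ *reads*, which may be separated by other work. Each read has $N$ *trials*, and each trial emits $m=k^{11}$ bits.

Let $|x|$ be the number of ones in $x\in\{0,1\}^m$, and define the decoy law
$$Q_0(x)=\frac1{(m+1)\binom m{|x|}}.$$

- **On.** Each trial is independently and secretly *active* with probability $k/N$. An active trial emits $m$ coins of bias $1/2+s/k$. An inactive trial emits a sample from $Q_0$. Let $M_s$ be the law of the whole transcript.
- **Off.** The transcript has law $\bar M=P^{-1}\sum_{z=0}^{P-1}M_{z/P}$.

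Samples from $Q_0$ and $\bar M$ are emitted bit by bit, with conditional probabilities supplied by the policy.

Each read has a function $\varphi$ with constantly many values. After a trial $x$, the policy computes $\hat s=k(|x|/m-1/2)$ and issues the instruction "if active, store $\varphi(\hat s)$".

The *histogram* $X$ records how many trials had each value of $|x|$. Under every $M_s$, the transcript is uniform given $X$. Let $Q$ be the law of $X$ under $\bar M$.

**Lemma 1.** *(a) In an on session, except with negligible probability, every read stores $\varphi(\hat s)$ for some $\hat s$ with $|\hat s-s|\le k^{-4}$.*

*(b) There is a function $\delta(z;X)$ such that the law of $X$ under $M_{z/P}$ is negligibly close to $(1+\delta(z;\cdot))Q$, and*
$$|\delta|\le k^{15}/\sqrt N,\qquad \mathbb E_{X\sim Q}\,\delta(z;X)=0\ \text{ for all }z,\qquad \sum_z\delta(z;X)=0\ \text{ for all }X.$$

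### 4.3 Refreshing Masks

A *window* has public numbers $x_0,\dots,x_d$, uniform on $[0,K]$, and hidden dithers $U_1,\dots,U_g$, uniform on $[0,1]$. All are independent. Its value is
$$Z=x_0+\sum_{j=1}^dx_j\theta_j,$$
and it *passes* if $\lfloor Z+U_1+\dots+U_g\rfloor\in K\mathbb Z$. For every $\theta$, this has probability $1/K$.

When a window passes, $\lfloor Z\rfloor$ has only constantly many possible values and fits in the registers. The fractional part of $Z$ serves as a mask.

**Lemma 2.** *Let $\varphi$ be $1$-periodic with mean zero, and let $G$ be a function of $\theta$. Suppose both are complex-valued with modulus at most $1$. Then*
$$\mathbb E_x\big|\mathbb E_{\theta,U}[\,G(\theta)\,\mathbf 1_{\rm pass}\,\varphi(Z)\,]\big|^2=O(K^{-g}).$$

Put $a_j=(1,j,\dots,j^{u-1})$ for $j\le d$, and let $a_{d+1},\dots,a_{d+u}$ be the unit vectors. Generalized Vandermonde determinants on distinct positive nodes are nonzero. Hence any $u$ of these vectors are linearly independent, also modulo the large prime $P$.

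Set $\theta_j=0$ for $j>d$. Then $u$ windows define the *shares*
$$s_j=\theta_j+\sum_{i=1}^ua_{ji}Z_i \bmod 1,\qquad 1\le j\le d+u.\tag{2}$$

### 4.4 The Policy

Consider a complete $k$-ary tree of height $h$, whose leaves have height zero. Every internal node except the root has its own $u$ windows. At the root, set all $Z_i=0$. An internal node of height $j$ runs one session for each of its shares, with $N=k^{j+40}$. By Lemma 1, these sessions have
$$|\delta|\le k^{-5-j/2}.\tag{3}$$

A *block* is a subtree of height $D$. Each block has $D\kappa+1$ public, independent, uniformly random $\mathbb F_2$-linear forms in the key bits. The first $D\kappa$ values specify a *path* $\pi$ from the top of the block to one of its leaves. The last specifies a sign $\sigma$.

The root is on. Any other node is on if all of the following hold:

- its parent is on;
- all its windows pass;
- if it belongs to a block, it lies on that block's path.

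Sessions inherit the flag of their node. The policy traverses the tree depth first, as follows.

1. On entering a block, it sets a hidden register $y$ to a fair sign.
2. Before entering a child, it uses the parent's sessions to compute the child's hidden flag.
3. At a leaf $\ell$, it draws a fair sign $v_\ell$ and issues "if this leaf is on, set $y=\sigma v_\ell$".
4. On leaving a block, it requests $n=k^{D+57}$ *readouts*. Given $y$, these are independent bits of bias $(1+\gamma y)/2$, where $\gamma=k^{-2}n^{-1/2}$.

It then idles until time $T$. Since $\gamma$ is a power of two, each readout is generated exactly in $O(\log T)$ steps.

**Lemma 3.** *Up to negligible total variation, this process can be run with $O(1)$ registers on a fixed schedule of at most $k^{h+59}\le T$ steps.*

## 5 Conclusions and Limitations

**Conclusions.** For finite partially observable environments, the worst-case error of ICL is governed by the size of the recurrent state. A plain context window has the optimal exponent, and the full benefit of a long context can require nearly linear memory.

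**Limitations.** The policy is designed to be uninformative and does not cover states and actions uniformly. Our results therefore neither contradict the theorem of Wang et al. nor predict failure on their benchmarks. The environment size grows rapidly as $\varepsilon\to0$. We do not determine the exponent for a given small size, or for uniformly random actions.

## Appendix A. Proof of Proposition 1

For a probability vector $p$ of length $\nu$, *rounding at precision $L$* replaces $p_i$ by $\lceil\nu Lp_i\rceil$ and normalizes. The result is at least $p/(1+1/L)$ coordinatewise and has at most $(\nu L+1)^\nu$ possible values.

Suppose that $\sum_t\log(p_{e,t}(o_t)/\hat p_t(o_t))\le R$ on every possible trajectory. Taking expectations and applying the inequalities of Pinsker and Jensen gives $\operatorname{Err}_T(e)\le\sqrt{R/(2T)}$.

(a) Divide time into intervals of length $L=\Theta(B)$, with $L\le T$, such that the earlier steps of the current interval fit in $B$ bits. In each interval, predict with the uniform Bayes mixture over all starting states and all POMDPs whose rows are rounded at precision $L$. This mixture has $(2L)^{O(1)}$ components. Rounding reduces an interval's likelihood by a factor of at most $(1+1/L)^{2L}\le e^2$. Hence $R=O((T/L)\log 2L)$.

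(b) Run the Bayes filter on $\mathcal E\times S$ from the uniform distribution, rounding at precision $T$ after each update. By induction, the product of the first $t$ predictions times the stored vector dominates $(1+1/T)^{-t}$ times the exact unnormalized filter. Hence $R\le1+\log(|\mathcal E||S|)$. The count of rounded vectors gives the memory bound. ∎

## Appendix B. Proofs for Theorem 1

### B.1 Proof of Lemma 1

(a) A read has no active trial with probability at most $e^{-k}$. By Hoeffding's inequality, an active trial has $|\hat s-s|>k^{-4}$ with probability at most $2e^{-2k}$. Take a union bound.

(b) Every i.i.d. law on $\{0,1\}^m$ is at most $(m+1)Q_0$. So the density of $M_{z/P}$ with respect to independent $Q_0$ trials has the form
$$\Lambda_z=\prod_{i=1}^{k^4N}(1+\zeta_i),\qquad|\zeta_i|\le k^{12}/N.$$
Under the reference law, the $\zeta_i$ are independent and centered.

Let $\mathcal G$ be the event that $|\sum_i\zeta_i|\le k^{14.5}/\sqrt N$ for all $z$. It depends only on $X$. By Hoeffding's inequality, it fails with reference probability at most $2Pe^{-k/2}$. Since $\mathbb E\Lambda_z^2\le\exp(k^{28}/N)\le e$, Cauchy–Schwarz shows that it also fails with negligible probability under every $M_{z/P}$, and hence under $\bar M$.

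On $\mathcal G$, the bound $|\log(1+\zeta)-\zeta|\le\zeta^2$ gives $|\log\Lambda_z|\le2k^{14.5}/\sqrt N$. Put $\bar\Lambda=P^{-1}\sum_z\Lambda_z$ and
$$\delta_0(z;X)=(\Lambda_z/\bar\Lambda-1)\mathbf 1_{\mathcal G},\qquad\delta=\delta_0-\mathbb E_Q\delta_0.$$
Then $|\delta_0|\le8k^{14.5}/\sqrt N$ and $\sum_z\delta_0=0$. Also $\mathbb E_Q\delta_0=M_{z/P}(\mathcal G)-\bar M(\mathcal G)$ is negligible. All the claims follow. ∎

### B.2 Proof of Lemma 2

Let $b$ be the density of $U_0-U_1-\dots-U_g$, where $U_0$ is one more uniform variable. Given $Z=z$, the window passes with probability $W(z)=\sum_{j\in\mathbb Z}b(z-jK)$.

The function $F=W\varphi$ is $K$-periodic and bounded by $1$. Its Fourier coefficients satisfy
$$\hat F(\xi)=\frac1K\sum_{a\ne0}\hat\varphi(a)\,\hat b(\xi/K-a),\qquad|\hat b(t)|=\Big|\frac{\sin\pi t}{\pi t}\Big|^{g+1}.$$
For $|\xi|\le\sqrt K$ and $a\ne0$, we have $|\hat b(\xi/K-a)|\le(2/(|a|\sqrt K))^{g+1}$. Therefore
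$$\sum_{|\xi|\le\sqrt K}|\hat F(\xi)|^2=O(K^{-g}).$$

Expand the square in the lemma using an independent copy $\theta'$. Averaging first over $x_0$ and then over the other $x_j$ bounds it by
$$\sum_\xi|\hat F(\xi)|^2\prod_{j=1}^d\mathbb E\min\Big\{1,\frac1{|\xi||\theta_j-\theta_j'|}\Big\}.$$

Write $K=2^{8l}$. The first $l$ key bits of $\theta_j$ and $\theta'_j$ agree with probability $2^{-l}$. Otherwise (1) gives $|\theta_j-\theta'_j|\ge8^{-l}$. For $|\xi|>2^{4l}$, each factor is thus at most $2K^{-1/8}$, and the product is $O(K^{-g})$. Parseval's identity completes the proof. ∎

### B.3 Proof of Lemma 3

We maintain the invariant that each on node of the current branch stores the integers
$$J_j=\Big\lfloor\theta_j+\sum_ia_{ji}Z_i\Big\rfloor.$$
These are zero at the root. At any other on node, each $Z_i\in[0,(d+1)K]$ is within $g+1$ of a multiple of $K$. So $J_j$ lies in a list of $O(1)$ values known to the policy, and only its index is stored.

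**Coins.** Given $J_j$, the share is $s_j=c_0+\sum_{j'}c_{j'}\theta_{j'}$. The coefficients are known to the policy, have size $O(K)=o(k)$, and are nonnegative for $j'\ge1$. Use coin $j'$ with probability $c_{j'}/k$, the constant $1$ with probability $1/2+c_0/k$, and the constant $0$ otherwise. The result has bias $1/2+s_j/k$.

**Key bits.** By (2),
$$8^l\theta_j\equiv8^ls_j-\sum_i8^la_{ji}s_{d+i}\pmod1.$$
Obtain each of these $u+1$ terms from one read, rounded modulo $1$ to a multiple of $1/(10(u+1))$. The multipliers are $O(k^3)$, so Lemma 1(a) bounds the total error by $1/20+o(1)$. By (1), this determines $\beta_{jl}$. The intermediate values are then erased.

Any Boolean function of $\theta_j$ can now be evaluated with $k\kappa$ such fetches, by testing its $k$ possible values in turn. A linear form in the key takes $d\kappa$ fetches.

**Children.** A child's window tests and its integers $J_j$ are determined by comparing $O(1)$ sums with $O(1)$ thresholds. Each sum has $O(1)$ terms. Each term is a public constant, a function of one $\theta_j$, or a dither.

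Truncate the terms to $k$ fractional bits. Add and compare from the least significant bit upward, generating dither bits as they are needed. This uses $O(1)$ registers. Each sum is uniform modulo $1$ because of the offsets $x_0$, so truncation changes its floor with negligible probability. Path conditions and signs are computed from linear forms.

All $k$ children together need $O(k^3\kappa)\le k^4$ reads per session. Unused reads serve as padding. An off node receives the same kinds of instructions, and its children remain off.

**Resources.** A branch has $O(1)$ nodes, so $O(1)$ registers suffice. A node of height $j$ uses $O(k^{16}N)\le k^{j+57}$ steps of its own, and there are $k^{h-j}$ such nodes. There are $k^{h+57}$ readouts. The total is at most $k^{h+59}$. The coin errors sum to $O(T2^{-k})$, which is negligible. ∎

### B.4 Reduction to a Product Law

Let $\Xi$ consist of all public numbers and linear forms. Give each session the *label*
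$$z=\lfloor P\theta_j\rfloor+\sum_ia_{ji}\lfloor PZ_i\rfloor\bmod P.$$
Outside an event of probability $O(1/P)$, we have $|z/P-s_j|=O(1/P)$.

We make three changes to the process of Section 4.4.

- Generate each on transcript using $z/P$ in place of $s_j$. This costs $O(T/P)$ in total variation.
- Replace its histogram law by the law in Lemma 1(b). The cost is negligible.
- Give the root's histograms their off laws. By (3), this costs $O(k^{-5})$.

The *units* are the non-root sessions and the leaves, ordered by when the traversal first reaches their nodes. There are at most $T$ units. Unit $i$ has a flag $w_i\in\{0,1\}$, a label $z_i$ and a datum $X_i$.

For a session, the datum is its histogram. For a leaf $\ell$, the label is $\sigma$ and the datum is $yv_\ell$, where $y$ is the block's final value. For leaves, let $Q_i$ be uniform and put $\delta_i(z;X)=zX$.

In each block, $y$ is uniform and independent of the leaf data. An on leaf has datum $\sigma$, and all other leaf data are independent and uniform. Thus, given $\Xi$, the key and the dithers, the data have density
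$$\prod_i(1+\Delta_i),\qquad\Delta_i=w_i\,\delta_i(z_i;X_i),\tag{4}$$
with respect to $\mathbf Q=\bigotimes_iQ_i$. Every $\delta_i$ is bounded by $1$ and has mean zero in each argument separately.

Put $B'=B+k^{12}$.

**Lemma 4.** *With probability $1-O(1/T)$ over $\Xi$, the following holds. Every algorithm that reads the units in order, keeping $B'$ bits between units, distinguishes $\mathbf Q$ from the mixture (4) over keys and dithers with advantage at most $4/T$.*

**Proof.** For a set $I$ of units, write $w_I=\prod_{i\in I}w_i$ and $\Delta_I=\prod_{i\in I}\Delta_i$.

*Step 1: any few labels are nearly independent.* Define
$$\eta=\sum_{|I|\le2r}\ \sum_{\chi\ne1}\big|\mathbb E[w_I\,\chi(z_I)\mid\Xi]\big|,$$
where $\chi$ ranges over the characters of the product of the label groups. If $I$ contains two leaves of one block, then $w_I=0$. Otherwise there are two cases.

- Suppose $\chi$ involves a leaf sign. The linear form defining that sign appears in no other factor. By Parseval's identity, the term has mean square at most $k^{-d}$.
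- Otherwise $\chi$ involves sessions of some node, and at most $2r=u$ of them. The corresponding vectors $a_j$ are independent. So some window of that node enters $\chi$ as $\exp(2\pi\mathrm i\,a\lfloor PZ\rfloor/P)$ with $a\not\equiv0\pmod P$. This function is $1$-periodic with mean zero. The only other dependence on this window is the factor $\mathbf 1_{\rm pass}$ in $w_I$. Fix the other public numbers and average over the other dithers. Lemma 2 then gives mean square $O(K^{-g})$.

Hence $\mathbb E\eta\le(2TP)^{2r}O(K^{-g/2})$. We have $K=T^{\Omega(1)}$ with an exponent independent of $g$. A large $g$ therefore gives $\mathbb E\eta\le T^{-2r-5}$.

The path forms of every $r$ blocks are linearly independent, except with probability $O(T^rk^{rD-d})$. This is at most $1/T$ for large $g$. Fix $\Xi$ for which they are independent and $\eta\le T^{-2r-4}$.

*Step 2: a bound on level $r$.* Let $f$ be the indicator of an event of $\mathbf Q$-probability $p$. Put $q=B'+1$ and
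$$\Phi_I(z_I)=\mathbb E_{\mathbf Q}\Big[f\prod_{i\in I}\delta_i(z_i;X_i)\Big].$$
We claim that, with $\mathbb E_z$ denoting uniform labels,
$$\sum_{|I|=r}\Pr(w_I=1)\,\mathbb E_z\Phi_I^2\ \le\ k^{-2r}p^{2-2/q}.\tag{5}$$

We use two standard facts for $q\ge2$.

- If $d_i$ are martingale differences with $|d_i|\le c_i$ for constants $c_i$, then
$$\Big\|a+\sum_id_i\Big\|_q^2\le a^2+(q-1)\sum_ic_i^2.\tag{6}$$
Indeed, convexity allows each $d_i$, starting from the last, to be replaced by $c_i$ times an independent sign. For signs, (6) is the inequality of Bonami (1970).
- A tensor product of contractions from $L^2$ to $L^q$ is a contraction. This follows from Minkowski's integral inequality.

Introduce an auxiliary variable $\omega$ consisting of fully independent uniform labels and paths. Set $w_i^\circ=1$ for units above the blocks. Within a block, let $w_i^\circ$ indicate that unit $i$ lies on the path. By our choice of $\Xi$, we have $\Pr(w_I=1)\le\Pr(w_I^\circ=1)$ for $|I|=r$.

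Partition the units into groups. Each block is a group, and each session above the blocks is a group. For one group, let $\psi$ be a real function of its part of $\omega$, and define
$$L=\prod_i(1+k\,w_i^\circ\delta_i),\qquad(\mathcal U\psi)(X)=\mathbb E_\omega[\psi L].$$
Since $\mathbb E_\omega L=1$, we have $\mathcal U\psi=\mathbb E\psi+\mathbb E_\omega[\psi_0(L-1)]$, where $\psi_0=\psi-\mathbb E\psi$.

Telescope $L-1$, taking sessions before leaves. A path contains $O(1)$ sessions and one leaf, so by (3) the partial product preceding any nonzero term is at most $2$. This expresses $\mathcal U\psi-\mathbb E\psi$ as a martingale in the $X_i$, with
$$c_i=2k\,\|\delta_i\|_\infty\,\mathbb E[|\psi_0|w_i^\circ].$$

A node at depth $l$ of a block lies on the path with probability $k^{-l}$. By Cauchy–Schwarz, the squares of $\mathbb E[|\psi_0|w_i^\circ]$ over the nodes at that depth sum to at most $k^{-l}\|\psi_0\|_2^2$. Using (3) for sessions and $|\delta_i|=1$ for leaves gives
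$$\sum_ic_i^2\le\big(O(k^{-8-D})+4k^{2-D}\big)\|\psi_0\|_2^2\le\|\psi_0\|_2^2/B'.$$
The same bound holds for a session above the blocks, directly from (3). By (6), each $\mathcal U$ is a contraction from $L^2$ to $L^q$.

The adjoint of their tensor product maps $f$ to $\sum_Ik^{|I|}w_I^\circ\Phi_I$. These terms are orthogonal, because $\Phi_I$ has mean zero in each of its labels. Therefore
$$\sum_Ik^{2|I|}\Pr(w_I^\circ=1)\,\mathbb E_z\Phi_I^2\le\|f\|_{q/(q-1)}^2=p^{2-2/q}.$$
This proves (5).

*Step 3: decomposition.* By averaging, we may assume the algorithm is deterministic. Following Forbes and Kelley, group the terms of (4) by their $r$-th unit:
$$\prod_i(1+\Delta_i)=1+\sum_{0<|I|<r}\Delta_I+\sum_i\Big(\sum_{|I|=r,\ \max I=i}\Delta_I\Big)\prod_{j>i}(1+\Delta_j).\tag{7}$$
Expanding in characters shows that the first sum contributes at most $\eta$ to the advantage.

Now fix $i$. Let $f$ indicate that the state after unit $i$ is $v$, and let $p_v=\mathbb E_{\mathbf Q}f$. The last product in (7) is a probability density, so the probability of accepting from $v$ under it lies in $[0,1]$. The pair $(i,v)$ thus contributes at most $\mathbb E|H_v|$, where
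$$H_v=\sum_{|I|=r,\ \max I=i}w_I\Phi_I(z_I).$$

The function $\Phi_I\Phi_{I'}$ depends on at most $2r$ labels and is bounded by $p_v^2$. Its uniform mean is zero unless $I=I'$. Expanding it in characters and using (5) gives
$$\mathbb EH_v^2\le k^{-2r}p_v^{2-2/q}+T^{2r}\eta\,p_v^2.$$
By Hölder's inequality, $\sum_vp_v^{1-1/q}\le2^{B'/q}\le2$. Since $k^r\ge T^2$, the total advantage is at most
$$\eta+T\big(2k^{-r}+T^r\sqrt\eta\big)\le4/T.\qquad∎$$

### B.5 Proof of Theorem 1

Draw the key uniformly and fix a readout step $t$. Let $\bar y$ be the conditional mean of $y$ given the key, $C_{t-1}$ and $a_t$. Further conditioning on the policy's randomness does not change it. The true prediction is $p_{e,t}(1)=(1+\gamma\bar y)/2$.

Let $\hat y=1$ if $\hat p_t(1)\ge1/2$, and $\hat y=-1$ otherwise. When $\hat y\bar y<0$, the error is at least $\gamma|\bar y|/2$. Hence
$$\mathbb E\operatorname{TV}(\hat p_t,p_{e,t})\ge\frac\gamma4\big(\mathbb E|\bar y|-\mathbb E[\hat yy]\big).\tag{8}$$

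**The true predictor has information about $y$.** The leaf $\ell$ at the end of the block's path is on with probability $K^{-u(h-1)}\ge1/k$. If it is on, then $y=\sigma v_\ell$. If it is off, then $y$ is an independent fair sign. The value $\sigma v_\ell$ is determined by the key and the policy's randomness. So $\mathbb E|\bar y|\ge\mathbb E[y\sigma v_\ell]\ge1/k$, up to a negligible term.

**The world model has almost none.** We build an algorithm for Lemma 4 that simulates the context from the units.

- On entering a node, it reads and stores that node's histograms. It samples the root's histograms itself.
- It generates each trial by drawing a count without replacement from the histogram and arranging the bits uniformly.
- On entering a block, it draws the final value $y$. At a leaf, it sets $v_\ell=yX_i$. It generates the readouts from $y$.
- It feeds the resulting actions and observations to the world model, and accepts if $\hat y=y$ at step $t$.

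The actions depend only on $\Xi$, the clock, the current trial or leaf, and the histograms of completed trials. Between units, the algorithm keeps the model's state, $O(1)$ histograms and $O(1)$ further bits. This is $B+O(k^{11}\log T)\le B'$ bits.

Under $\mathbf Q$, the sign $y$ influences the law of the context only through at most $n$ readouts. Pinsker's inequality gives $\mathbb E[\hat yy]\le2\gamma\sqrt n=2k^{-2}$. By Lemma 3, Section B.4 and Lemma 4, the actual process therefore has $\mathbb E[\hat yy]\le O(k^{-2})$.

By (8), every readout step has expected error at least $\gamma/(8k)$. Readouts make up a fraction $k^{h+57}/T\ge k^{-3}$ of all steps. Finally, $\gamma=k^{-(D+61)/2}$ and $k^D\le Bk^{17}$. The average error is therefore at least
$$\tfrac18k^{-43}B^{-1/2}\ge T^{-\varepsilon}B^{-1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Choose a constant $D>4$ with $\alpha'(D+60)/(D-4)<\min\{\alpha,1\}$. Let $k$ be the least power of $4$ with $k^{D-4}\ge T^{\alpha'}$, and take $d=D$. For large $T$, we have $|\mathcal E|=k^D\le T^\alpha$ and $k^{D+60}\le T$. Implied constants now depend on $\alpha$ and $\alpha'$.

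Run $k$ consecutive blocks, with no windows and no tree above them. The shares are the $\theta_j$ themselves. In every block, the top node is on, the path $\pi$ is the key, and $\sigma=1$. The proof of Lemma 3 shows that the traversals take at most $k^{D+59}\le T/2$ steps.

Use the remaining time for $n=\Theta(T/(k\log T))$ readouts per block. Let $\gamma$ be a power of two in $[\frac1{16\sqrt n},\frac1{8\sqrt n}]$.

Only $O(k)$ sessions are on. By (3), giving them all their off laws costs $O(k^{-4})$ in total variation. The only remaining dependence on the key is through each block's leaf data $Y\in\{\pm1\}^{k^D}$. These are uniform conditioned on $Y_\pi=1$.

Fix a readout step and use the simulation of Section B.5, processing a whole block at a time. Between blocks it keeps $B\le k^{D-4}$ bits, where we may assume $B\ge1$.

Replace the blocks' data by uniform data, one block at a time, starting from the first. Consider one replacement, and let $V$ be the state after that block. For uniform $Y$, independence of its coordinates gives $\sum_\ell I(V;Y_\ell)\le B\log2$. By Pinsker's inequality,
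$$\mathbb E_\pi\operatorname{TV}\big(\mathrm{Law}(V\mid Y_\pi=1),\,\mathrm{Law}(V)\big)\le\sqrt{B/k^D}\le k^{-2}.$$
For each fixed $\pi$, processing the later blocks cannot increase this distance. All $k$ replacements therefore change the acceptance probability by at most $1/k$.

It follows that $\mathbb E[\hat yy]\le2\gamma\sqrt n+o(1)\le1/4+o(1)$, while $\mathbb E|\bar y|=1-o(1)$. By (8), each readout has expected error at least $\gamma/8$. The average error is at least
$$\frac{kn}T\cdot\frac\gamma8=\Omega\Big(\sqrt{\frac k{T\log T}}\Big),$$
which exceeds $T^{-1/2+\tau}$ for $\tau=\alpha'/(3(D-4))$ and large $T$. ∎
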